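# Secret Keys at No Privacy Cost from Identifiers with Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Key agreement with a hidden i.i.d. identifier is considered, where the measurement noises may be correlated, the helper data select cost-constrained actions, and an eavesdropper has side information. All alphabets are finite and the encoder may use local randomness. A key is called *free* if it has positive rate while the privacy-leakage rate is the minimum possible without any key. A single-letter necessary and sufficient condition for the existence of a free key is proved for every such model, with no ordering of the channels. A strict form of the condition characterizes the free keys that stay secret after the identifier is disclosed. When the strict condition fails, or when a linear condition on the eavesdropper's channel holds, the whole key-storage region at minimum leakage is determined for generated and chosen secrets. Without actions, two independent identifiers that have no free key have none jointly. In contrast, an example shows that two letters can give a larger free-key rate than the single-letter formula. The converse applies Csiszár's sum identity in a greedily chosen order and controls the resulting leakage by a Grönwall-type recursion.

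## I. Introduction

A device that derives its key from a fingerprint or a physical unclonable function (PUF) needs no protected memory, but it must publish helper data to correct measurement noise. The helper data can leak information about the identifier, which, unlike a key, cannot be replaced.

Privacy leakage was added to the source model for key agreement [2], [3] in [4], [5], where a pre-shared private key is used to make it negligible. Hidden identifiers are treated in [6], and controllable measurements with an eavesdropper in [7]; see also [8]. In these works the enrollment and authentication noises are independent given the identifier.

Correlated noise is introduced in [9]. For models with neither actions nor eavesdropper side information, it is shown in [9] and [10, Corollary 1] that the leakage can vanish without a private key if certain degradedness or less-noisy conditions hold. Günlü, Schaefer, and Poor [1] combine correlated noise, actions, and an eavesdropper. Their outer bounds need two conditionally less-noisy assumptions and differ from their inner bounds in the privacy-leakage rate.

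We ask, for the full model of [1], *which identifiers give a key at no privacy cost*. The benchmark is the *privacy floor*, the least leakage rate compatible with the cost constraint when no key is generated. To our knowledge, only the sufficient conditions above were known for correlated noise.

The answer involves the distributions of the enrollment measurement that leave the eavesdropper's posterior on the identifier unchanged. These form a polytope, which without actions and side information is the one used in the study of perfect privacy [11], [12]. A free key exists if and only if, at some point of the polytope, some auxiliary variable $V$ satisfies
$$I(V;Y)\ge I(V;X,Z)\quad\text{and}\quad I(V;Y)>I(V;Z).$$
Here $X$ is the identifier, $Y$ the decoder measurement, and $Z$ the side information. Testing only the source distribution is not enough, and the inner bound of [1] misses some free keys.

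The converse cannot follow from additivity, because the single-letter expression for the free-key rate is not additive. The difficulty is that the usual public auxiliary variable contains decoder measurements, which may reveal much about the identifier even when the helper data reveal almost nothing. For less-noisy channels one can exchange outputs one position at a time [13], [14], [1, Lemma 1]. We have an ordering only on the polytope, and a code with a small leakage rate is only close to the polytope. We show that the errors of the exchanges stay small if the positions are ordered greedily.

Section II defines the problem. Sections III and IV state the existence criterion and the rate regions, and Section V gives examples. Achievability and converse proofs are in Sections VI and VII. Section VIII concludes the paper.

## II. Problem Definitions

All alphabets are finite, logarithms are binary, and $H_b$ is the binary entropy function. The encoder observes a measurement $\widetilde X^n$ of an i.i.d. source $X^n$ through a memoryless channel $P_{\widetilde X|X}$. It may use local randomness, as in the achievability proof of [1].

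In the *generated-secret* (GS) model, the encoder outputs a key $S$ and helper data $W$. In the *chosen-secret* (CS) model, it receives a uniform key $S$ independent of $(X^n,\widetilde X^n)$ and outputs $W$. The actions are $A^n=f_{\rm a}(W)$, and a memoryless channel $P_{YZ|X\widetilde XA}$ produces $(Y^n,Z^n)$. The decoder computes $\hat S$ from $(W,Y^n)$, and the eavesdropper observes $(W,Z^n)$. We write
$$G=(X,Z),\qquad P_{XYZ|\widetilde XA}=P_{X|\widetilde X}P_{YZ|X\widetilde XA},$$
and set $\kappa=0$ for the GS model and $\kappa=1$ for the CS model.

**Definition 1.** A tuple $(R_{\rm s},R_\ell,R_{\rm w},C)$ is *achievable* if for every $\delta>0$ there is a code of some length $n$ with
$$\Pr[\hat S\ne S]\le\delta\qquad\text{(reliability)}\tag{1}$$
$$I(S;W,Z^n)\le\delta\qquad\text{(strong secrecy)}\tag{2}$$
$$R_{\rm s}-\delta\le\tfrac1nH(S)\le\tfrac1n\log|\mathcal S|\le R_{\rm s}+\delta\qquad\text{(uniformity)}\tag{3}$$
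$$\tfrac1nI(X^n;W,Z^n)\le R_\ell+\delta\qquad\text{(privacy)}\tag{4}$$
$$\tfrac1n\log|\mathcal W|\le R_{\rm w}+\delta\qquad\text{(storage)}\tag{5}$$
$$\tfrac1n\textstyle\sum_i\mathbb E[\Gamma(A_i)]\le C+\delta\qquad\text{(action cost).}\tag{6}$$

Fix $C\ge\min_a\Gamma(a)$ from now on. A *policy* is a law of $(A,\widetilde X)$ with marginal $P_{\widetilde X}$. The *privacy floor* is
$$L_0=\min\{I(X;A,Z):\ \mathbb E[\Gamma(A)]\le C\},\tag{7}$$
where the minimum is over policies. Put $H_0=H(X)-L_0$. Every code has $H(X^n|W,Z^n)\le nH(X|A,Z)$ under its time-averaged policy, so every achievable tuple has $R_\ell\ge L_0$. Publishing i.i.d. actions attains $L_0$ with no key. With a single action, $L_0=I(X;Z)$.

**Definition 2.** Let $\mathcal F$ be the set of pairs $(R_{\rm s},R_{\rm w})$ such that $(R_{\rm s},L_0,R_{\rm w},C)$ is achievable. A *free key* exists if $\mathcal F$ contains a pair with $R_{\rm s}>0$. A *disclosure-proof* free key exists if this remains true when (2) is strengthened to $I(S;W,X^n,Z^n)\le\delta$.

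The entropy $H(X|A,Z)$ is concave in the policy, so the optimal policies in (7) form a convex set. Choose an optimal policy $P^*$ whose support $\mathcal T$ contains the supports of all the others, and let $\pi(x|a,z)$ be its posterior. The average of $P^*$ and any other optimal policy gives equality in concavity. Hence *every optimal policy has posterior $\pi$* wherever its posterior is defined.

For $P^*(a)>0$, let $p_a=P^*_{\widetilde X|A=a}$, with support $\widetilde{\mathcal X}_a$. For a distribution $q$ on $\widetilde{\mathcal X}_a$, let $q_Y,q_Z,q_G$ be the output laws under action $a$. A subscript $q$ on an information quantity refers to this input and action.

**Definition 3.** A distribution $q$ on $\widetilde{\mathcal X}_a$ is *silent* if
$$q_G(x,z)=\pi(x|a,z)\,q_Z(z)\quad\text{for all }x\text{ and all }z\text{ with }P^*(a,z)>0.\tag{8}$$

The silent distributions form a polytope $\mathcal Q_a$ that contains $p_a$ and does not depend on the choice of $P^*$.

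## III. Existence of Free Keys

**Definition 4.** A *witness* consists of an action $a$ with $P^*(a)>0$, a distribution $q\in\mathcal Q_a$, and a channel $P_{V|\widetilde X}$ such that
$$I_q(V;Y)\ge I_q(V;X,Z)\quad\text{and}\quad I_q(V;Y)>I_q(V;Z).\tag{9}$$
It is *strict* if the first inequality is strict, in which case the second is automatic.

By Carathéodory's theorem, it suffices to take $|\mathcal V|\le|\widetilde{\mathcal X}|+2$.

**Theorem 1 (Existence for GS and CS Models).** *For every model of Section II:*

*(a) A free key exists if and only if a witness exists.*

*(b) A disclosure-proof free key exists if and only if a strict witness exists. In that case one can also make $I(X^n;W,Z^n)-nL_0$ exponentially small in $n$.*

The direct parts are proved in Section VI and the converses in Section VII.

**Corollary 1.** *Consider two independent models without actions, neither of which has a free key. Their product, in which every terminal observes both of its measurements, has no free key.*

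**Remark 1.** Suppose there are no actions and $Z$ is constant. Under the conditions of [10, Corollary 1], $q=P_{\widetilde X}$ and $V=\widetilde X$ form a witness whenever $I(\widetilde X;Y)>0$. For the separate measurements of [7], the Markov chain $\widetilde X-(A,X)-Y$ excludes a strict witness. Disclosure-proof keys therefore require correlated noise.

## IV. Rate Regions at the Privacy Floor

A *triple* $(A,U,V)$ consists of finite random variables such that $V$ determines $U$, $U$ determines $A$, and the joint law is $P_{V\widetilde X}P_{XYZ|\widetilde XA}$. It is *admissible* if $\widetilde X$ has the source marginal. Let $\mathcal F_1$ be the set of pairs satisfying
$$0\le R_{\rm s}\le I(V;Y|U)-I(V;Z|U)\tag{10}$$
$$R_{\rm w}\ge\kappa R_{\rm s}+I(\widetilde X;A)+I(V;\widetilde X|A,Y)\tag{11}$$
for some admissible triple with
$$\mathbb E[\Gamma(A)]\le C,\qquad I(X;U,Z)=L_0,\tag{12}$$
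$$I(V;Y|U)\ge I(V;X,Z|U).\tag{13}$$
Condition (12) holds exactly when the policy is optimal and every $P_{\widetilde X|U=u}$ is silent.

**Theorem 2 (Regions for GS and CS Models).** *We always have $\mathcal F_1\subseteq\mathcal F$. Equality holds if either*

*(i) there is no strict witness, or*

*(ii) for each $a$, all $q\in\mathcal Q_a$ give the same $q_Z$.*

Condition (ii) holds, e.g., if $Z$ is constant or if (8) has only one solution for each $a$. Section V-C shows that equality can fail when neither condition holds.

**Remark 2.** By the chain rule, the three leakage terms of [1, Theorem 1] are
$$R_{\ell,1}=I(X;A,Z)+I(V;G|A)-I(V;Y|A),$$
$$R_{\ell,2}=R_{\ell,3}+I(V;G|U)-I(V;Y|U),\qquad R_{\ell,3}=I(X;U,Z).$$
Conditions (12) and (13) keep the last two terms at or below the floor. They place no constraint on $R_{\ell,1}$.

## V. Examples

The examples have a single action. Let
$$f(t)=1-H_b\big(\tfrac{1-t}2\big)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)\ln2},$$
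so that $t^2/(2\ln2)\le f(t)\le t^2$.

### A. A Threshold for Binary Identifiers

Let $X$ be a fair bit and $(\widetilde X,Y,Z)=(X\oplus N_1,X\oplus N_2,X\oplus N_3)$. The noise bits are independent of $X$ but may depend on each other. Put
$$\beta=\mathbb E[(-1)^{N_1+N_2}],\qquad\gamma_j=\mathbb E[(-1)^{N_1}|N_3=j],$$
and assume that $N_3$ is not constant and $\gamma_0+\gamma_1\ne0$.

For an input of bias $t$, (8) reads $t(\gamma_0+\gamma_1)=0$, so only the uniform input is silent. With $\Theta=\mathbb E[(-1)^{\widetilde X}|V]$, we have
$$I(V;Y)=\mathbb Ef(\beta\Theta),\qquad I(V;G)=\mathbb Ef(\gamma_{N_3}\Theta).$$

If $\beta^2>\mathbb E\gamma_{N_3}^2$, then $\Theta=\pm t$ with small $t$ is a strict witness. Otherwise Jensen's inequality gives $\beta^{2k}\le\mathbb E\gamma_{N_3}^{2k}$ for all $k$, and a witness requires equality for all $k$. This means $\gamma_0=\gamma_1=\pm\beta$, in which case $N_1$ and $N_3$ are independent and $V=\widetilde X$ is a witness. Thus a free key exists if and only if
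$$\beta^2>\mathbb E\gamma_{N_3}^2\quad\text{or}\quad\gamma_0=\gamma_1=\pm\beta.$$

For instance, let $N_1,N_2$ be Bernoulli$(0.05)$ with correlation coefficient $\rho$, and let $N_3$ be independent of them and Bernoulli$(0.15)$. There is no free key for $\rho<9/19$. For $\rho\ge9/19$, the choice $V=\widetilde X$ gives a free key of rate at least $H_b(0.185)-H_b(0.05)>0.40$ bits/source-symbol.

### B. A Key That Needs a Public Mask

Let $\widetilde X=(T,B)$, where $B$ is a fair bit and $T$ is an independent Bernoulli$(1/40)$ flag that marks the stable cells. Let $Z=T$, and let $X$ be $B$ flipped with probability $1/4$. The decoder sees $Y=B$ if $T=1$ and a fresh fair bit otherwise. Then $L_0=0$. The uniform law on $\{T=1\}$ is silent, and $V=B$ is a strict witness for it.

There is no witness at $P_{\widetilde X}$. To see this, let $r$ give mass $m$ to $\{T=1\}$, with conditional bias $t$ for $B$. Then $D(r_Y\|P_Y)=f(mt)\le m^2t^2$, while
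$$D(r_G\|P_G)\ge\max\{mf(t/2),\ m\log(40m/e)\}.$$
Use the first term for $m\le1/6$ and the second for $m>1/6$. This gives $D(r_Y\|P_Y)\le0.93\,D(r_G\|P_G)$, and hence $I(V;Y)\le0.93\,I(V;G)$ for every $V$.

In particular, $R_{\ell,1}\le0$ forces $I(V;Y)=0$. The inner bound of [1] therefore contains no free key for this source, although one exists.

### C. Two Letters Can Increase the Rate

Let $\widetilde X=(B,N)$, where $B$ and $N$ are independent and uniform on the even-weight vectors of $\{0,1\}^4$. The following random choices are independent of $\widetilde X$ and of each other.

- For each $j\in\{1,2,3,4\}$, with probability $1/8$, we have $Z=(j,B_j)$ and $X$ is a fresh fair bit. With probability $1/2$, $Z$ is an erasure and $X=B_1\oplus B_2$.
- The decoder sees $\widetilde X$, $N$, or $N\oplus B$ with probabilities $1/8$, $7/16$, and $7/16$, and knows which one it sees.

Then $L_0=0$ and $I(\widetilde X;Y)-I(\widetilde X;Z)=23/8$.

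Consider one letter. We have $I(\widetilde X;Y|V)\ge\frac9{16}H(B|V)\ge I(\widetilde X;Z|V)$, so $I(V;Y)-I(V;Z)\le23/8$. Condition (12) makes $B_1\oplus B_2=B_3\oplus B_4$ independent of $U$. Submodularity then gives
$$H(B|U)\le H(B_1,B_2|U)+H(B_3,B_4|U)-1\le\textstyle\sum_jH(B_j|U)-1.$$
Hence $I(U;Z)=\frac18\sum_jI(U;B_j)\le\frac18I(U;B)\le I(U;Y)$. Every key rate in $\mathcal F_1$ is thus at most $23/8$.

For two letters, take $V=(\widetilde X,\widetilde X')$ and $U=B\oplus B''$, where $B''=(B_1',B_3',B_2',B_4')$. The pair $(G,G')$ reveals one nonzero linear functional of $B$ and one of $B''$. It gives one bit about $U$ if the functionals coincide and nothing otherwise. They coincide only when both are the same coordinate, because $b_1\oplus b_2$ and $b_1\oplus b_3$ differ from each other and from all coordinates on even-weight vectors. Therefore
$$I(U;G,G')=I(U;Z,Z')=4/64,\qquad I(U;Y,Y')=3/64.$$
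So (12) holds for the two-letter source. So does (13), whose left side exceeds $6$ and whose right side is at most $2$. Theorem 2 gives a free key of rate $23/8+1/128$ per letter.

## VI. Achievability Proofs

We use the following standard facts; see [15], [16], and [17, Ch. 17].

**Lemma 1 (Random Binning).** *Let $(T^n,B^n)$ be i.i.d., and assign to each $t^n$ an independent uniform index $M$ of rate $R$. If $R>H(T|B)$, then $T^n$ can be decoded from $(M,B^n)$ with exponentially small expected error probability. If $R<H(T|B)$, then $M$ is uniform and independent of $B^n$ up to an exponentially small expected variational distance.*

Below, "almost" refers to such a distance. Our alphabets grow at most exponentially in $n$, so such a distance changes entropies by exponentially small amounts.

### A. Proof for the GS Model

*Inner bound in Theorem 2:* We use the method of [16]. Fix a pair in $\mathcal F_1$, its triple, and $\epsilon>0$, and start from the i.i.d. law. Put
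$$(T_1,T_2,T_3)=(A,U,V),\qquad B_2=(A,Y),\qquad B_3=(U,Y),$$
with $T_0$ and $B_1$ constant. Assign to each $t_j^n$ a random index $F_j$ of rate $[H(T_j|T_{j-1},\widetilde X)-\epsilon]^+$. Assign a second index $W_j$ so that the two rates sum to $H(T_j|B_j)+\epsilon$. The rate of $W_j$ is positive because $V-(A,\widetilde X)-Y$ is a Markov chain. Assign also to each $v^n$ an index $S$ of rate $[R_{\rm s}-2\epsilon]^+$. Lemma 1 gives the following.

1. The sequences $A^n,U^n,V^n$ can be decoded in turn, the first without $Y^n$.
2. Each $F_j$ is almost uniform and independent of $(T_{j-1}^n,\widetilde X^n)$. Hence $F=(F_1,F_2,F_3)$ is almost uniform and independent of $\widetilde X^n$.
3. If $S$ is not constant, then by (10) the rate of $(S,F_3,W_3)$ is below $H(V|U,Z)$. The other indices are functions of $U^n$. Hence $S$ is almost uniform and independent of $(W,F,Z^n)$, where $W=(W_1,W_2,W_3)$.
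4. By (13), all but $2n\epsilon+O(1)$ bits of $(F_3,W_3)$ are jointly almost independent of $(U^n,G^n)$. Hence
$$I(X^n;W,F,Z^n)\le nI(X;U,Z)+I(X^n;F_3,W_3|U^n,Z^n)\le n(L_0+2\epsilon)+O(1).$$

The rate of $W$ is at most $I(\widetilde X;A)+I(V;\widetilde X|A,Y)+6\epsilon$.

In the actual code, $F$ is uniform and independent of the source, and the encoder draws $V^n$ from $P_{V^n|\widetilde X^nF}$. The actions are the estimate of $A^n$ from $(F_1,W_1)$. By items 1 and 2, the resulting law is almost the one just analyzed.

It remains to fix the binning and $F$. The error probability, the quantity $\log|\mathcal S|-H(S|W,Z^n)$, and the probability that the empirical cost exceeds $C+\epsilon$ have vanishing means over this choice. They are therefore small with probability tending to one. By Markov's inequality, the leakage rate is at most $L_0+4\epsilon$ with probability bounded away from zero. Some choice thus satisfies all constraints, and we let $\epsilon\to0$.

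*Direct parts of Theorem 1:* Let $(a,q,P_{V|\widetilde X})$ be a witness. For small $\alpha>0$, write $p_a=\alpha q+(1-\alpha)q'$. Then $q'$ is a distribution, and it is silent by the linearity of (8). Use the policy $P^*$. Let $U$ record $A$ and, when $A=a$, the component of this mixture. Let $V$ consist of $U$ and, on the component $q$ only, the witness variable. Then (12) and (13) hold and the bound in (10) is positive. This proves the direct part of (a).

If the witness is strict, then $H(V|U,Y)<H(V|U,G)$. The encoder draws $V^n$ memorylessly and publishes $U^n$ and an index $M$ of $V^n$, of rate slightly above $H(V|U,Y)$. The key is a further index of positive rate, with the total rate of $(M,S)$ below $H(V|U,G)$. By Lemma 1, some binning is reliable and makes $(M,S)$ almost uniform and independent of $(U^n,G^n)$. Both $I(S;W,G^n)$ and
$$I(X^n;W,Z^n)-nL_0=I(X^n;M|U^n,Z^n)$$
are then exponentially small. ∎

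### B. Proof for the CS Model

As in [1], run the GS code to obtain $(S',W')$ and append $S+S'$ modulo $|\mathcal S|$ to the helper data. This adds $R_{\rm s}$ to the storage rate. The appended symbol is independent of $(W',X^n,Z^n)$, so the privacy leakage is unchanged. The secrecy leakage is at most $\log|\mathcal S|-H(S'|W',Z^n)$, and the same bound holds with $G^n$ in place of $Z^n$. ∎

## VII. Converse Proofs

### A. From Codes to Systems

We will perturb the source, so we work with a class of objects wider than codes. A *system* is a collection $(K,W,A^n,\widetilde X^n,X^n,Y^n,Z^n)$ of finite random variables such that

- $K$ determines $W$, and $W$ determines $A^n$;
- given $(K,\widetilde X^n)$, the outputs $(X_i,Y_i,Z_i)$ are independent with laws $P_{XYZ|\widetilde XA}(\cdot|\widetilde X_i,A_i)$.

The law of $\widetilde X^n$ is arbitrary. Let $\bar P$ be the time-averaged law of $(A_i,\widetilde X_i)$, and define
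$$n\mathsf k=I(K;Y^n|W)-I(K;Z^n|W),\qquad n\mathsf h=H(X^n|W,Z^n),$$
$$n\mathsf g=I(K;Y^n|W)-I(K;G^n|W),\qquad n\mathsf e=H(\widetilde X^n|K,Y^n).$$

**Lemma 2.** *Using $(K,\widetilde X^n)$ and fresh randomness, replace $(A_i,\widetilde X_i)$ on a set of expected size at most $tn$, where $t\le1/2$. Redraw the outputs on that set, and append the new action sequence to $W$ and $K$. The result is a system. Each of $\mathsf k,\mathsf g,\mathsf h,\mathsf e$ changes by at most $\omega(t)$, where $\omega$ depends only on the alphabets and $\omega(t)\to0$ as $t\to0$.*

*Proof:* Given $K$ and the old and new inputs, the new outputs have the required product law, so the result is a system. Let $\Delta$ list the affected positions with all their old and new symbols. Then $H(\Delta)\le n(H_b(t)+O(t))$. Each of $n\mathsf k,n\mathsf g,n\mathsf h,n\mathsf e$ is a signed sum of at most four conditional entropies. Conditioning on $\Delta$ lowers each entropy by at most $H(\Delta)$ and makes its old and new versions equal. ∎

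**Lemma 3.** *Let $(R_{\rm s},R_{\rm w})\in\mathcal F$. There are an optimal policy $P^\circ$ and a sequence of systems, with all $(A_i,\widetilde X_i)\in\mathcal T$, along which $\bar P\to P^\circ$ and $(\mathsf k,\mathsf g,\mathsf h,\mathsf e)\to(\mathsf k^\circ,\mathsf g^\circ,H_0,\mathsf e^\circ)$. Under $P^\circ$, the limits satisfy*
$$\mathsf k^\circ\ge R_{\rm s},\qquad\mathsf g^\circ\ge0,\qquad R_{\rm w}\ge\kappa R_{\rm s}+H(\widetilde X)-I(\widetilde X;Y|A)-\mathsf e^\circ.\tag{14}$$
*For a disclosure-proof key, we may also require $\mathsf g^\circ\ge R_{\rm s}$.*

*Proof:* Take codes with $\delta\to0$ and put $K=(W,S)$. Fano's inequality gives $H(S|W,Y^n)\le n\epsilon$ with $\epsilon\to0$. Therefore
$$n\mathsf k\ge H(S|W,Z^n)-n\epsilon,\qquad n\mathsf g\ge H(S|W,G^n)-n\epsilon,$$
which give the claims on $\mathsf k^\circ$ and $\mathsf g^\circ$. For the storage, we have
$$\begin{aligned}
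H(W)+n\epsilon&\ge H(A^n)+H(K|A^n,Y^n)\\
&\overset{(a)}=I(A^n;\widetilde X^n)+I(K;\widetilde X^n|A^n,Y^n)+H(K|\widetilde X^n)\\
&=nH(\widetilde X)-I(\widetilde X^n;Y^n|A^n)-n\mathsf e+H(K|\widetilde X^n)\\
&\overset{(b)}\ge n\big(H(\widetilde X)-I_{\bar P}(\widetilde X;Y|A)-\mathsf e\big)+\kappa H(S),
\end{aligned}$$
where $(a)$ uses the Markov chain $K-(A^n,\widetilde X^n)-Y^n$, and $(b)$ uses memorylessness and the independence of a chosen key from $\widetilde X^n$.

Pass to a subsequence on which $\bar P$ and the four quantities converge. By (4), $H_0-\delta\le\mathsf h\le H_{\bar P}(X|A,Z)$. Together with (6), this shows that the limit $P^\circ$ is optimal and that $\mathsf h\to H_0$. In particular, $\bar P(\mathcal T)\to1$. Replace every pair outside $\mathcal T$ by a fixed element of $\mathcal T$. By Lemma 2, the limits are unchanged. ∎

### B. Auxiliary Random Variables

Put $\phi(T)=H(Y|T)-H(Z|T)$ and $\theta(T)=H(G|T)-H(Y|T)$. Every triple satisfies
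$$\phi(U)-\phi(V)=I(V;Y|U)-I(V;Z|U),\tag{15}$$
$$\phi(U)+\theta(V)=H(X|U,Z)+I(V;Y|U)-I(V;G|U).\tag{16}$$
For a system, let $J$ be an independent uniform position, and write $A=A_J$, $X=X_J$, and so on. Define
$$U_i=(W,Y^{i-1},Z_{i+1}^n),\qquad U=(J,U_J).$$

**Lemma 4.** *Every system has $n\phi(U)=H(Y^n|W)-H(Z^n|W)$. Moreover, there is a $V$ such that $(A,U,V)$ is a triple and*
$$\mathsf k\le\phi(U)-\phi(V),\qquad\mathsf g+\mathsf h\le\phi(U)+\theta(V),\qquad\mathsf e\le H(\widetilde X|V,Y).\tag{17}$$

*Proof:* The differences
$$H(Y_i|U_i)-H(Z_i|U_i)=H(Y^i,Z_{i+1}^n|W)-H(Y^{i-1},Z_i^n|W)$$
telescope, which proves the first claim. This is Csiszár's sum identity [17]. Let
$$V_0=(J,K,Y^{J-1},Z_{J+1}^n),\qquad V_1=(J,K,Y^{J-1},G_{J+1}^n).$$
Then $V_1$ determines $V_0$, $V_0$ determines $U$, and $V_1-(A,\widetilde X)-(X,Y,Z)$ is a Markov chain. The same telescoping gives
$$\mathsf k=\phi(U)-\phi(V_0),\qquad\mathsf g+\mathsf h=\phi(U)+\theta(V_1).$$
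Given $(K,Y^n,\widetilde X_{i+1}^n)$, the outputs $G_{i+1}^n$ are independent of $\widetilde X_i$. Hence
$$n\mathsf e=\textstyle\sum_iH(\widetilde X_i|K,Y^n,\widetilde X_{i+1}^n,G_{i+1}^n)\le nH(\widetilde X|V_1,Y).$$

Call a value $v$ of $V_0$ *good* if $I(V_1;Y|V_0=v)>I(V_1;G|V_0=v)$. Let $V$ consist of $V_0$ and, for good values only, $V_1$. Discarding the nonpositive terms gives $\theta(V)\ge\theta(V_1)$. Since $G$ determines $Z$, good values also have $I(V_1;Y|V_0=v)>I(V_1;Z|V_0=v)$, so $\phi(V)\le\phi(V_0)$. Finally, $V$ is a function of $V_1$, which gives the bound on $\mathsf e$. ∎

To reach $\mathcal F_1$, we still need $H(X|U,Z)$ to be close to $H_0$. This is the main step.

### C. Greedy Ordering of the Positions

Let $m_0$ be the largest finite value of $-\log\pi$. For a distribution $q$ on $\widetilde{\mathcal X}_a$, define
$$\ell_a(q)=\mathbb E_q[-\log\pi(X|a,Z)]-H_q(X|Z).$$
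This is the relative entropy between the two sides of (8). It is continuous, lies in $[0,m_0]$, and vanishes exactly on $\mathcal Q_a$.

**Lemma 5.** *Suppose there is no strict witness, and let $0<\tau<1$. There is a constant $c=c(\tau)>0$ such that, for every $a$, every distribution $q\ge\tau p_a$ on $\widetilde{\mathcal X}_a$, and every $P_{V|\widetilde X}$,*
$$I_q(V;Y)-I_q(V;G)\le c\,\ell_a(q).\tag{18}$$

*Proof:* The real vectors with sum one that satisfy (8) form a nonempty affine space. The distance from $q$ to this space is at most a constant times the $\ell_1$ distance between the two sides of (8). By Pinsker's inequality, the nearest point $q'$ thus satisfies $\|q-q'\|_2^2\le c_1\ell_a(q)$ for a constant $c_1>0$.

Let $\mu=\tau\min_{a}\min_{\tilde x\in\widetilde{\mathcal X}_a}p_a(\tilde x)$. If $c_1\ell_a(q)>\mu^2/4$, then (18) holds with any $c\ge4c_1\mu^{-2}\log|\mathcal Y|$. Otherwise every entry of $q'$ is at least $\mu/2$, so $q'\in\mathcal Q_a$.

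We now use a perturbation from [13]. Let $r$ be any distribution on $\widetilde{\mathcal X}_a$ and write $q'=\alpha r+(1-\alpha)r_\alpha$ for small $\alpha$. The binary variable $V'$ that indicates the component has
$$I_{q'}(V';Y)=\alpha D(r_Y\|q'_Y)+O(\alpha^2),$$
and likewise for $G$. Since $V'$ is not a strict witness,
$$D(r_Y\|q'_Y)\le D(r_G\|q'_G).\tag{19}$$

Let $r^v$ be the law of $\widetilde X$ given $V=v$ under $q$. Then
$$I_q(V;Y)=\mathbb E\,D(r^V_Y\|q'_Y)-D(q_Y\|q'_Y),$$
and likewise for $G$. Subtracting and applying (19), data processing, and the $\chi^2$ bound on relative entropy, we obtain
$$I_q(V;Y)-I_q(V;G)\le D(q_G\|q'_G)\le D(q\|q')\le\frac{2\log e}{\mu}\,c_1\ell_a(q).\qquad∎$$

For a system with all $(A_i,\widetilde X_i)\in\mathcal T$, put
$$h_i=\mathbb E[-\log\pi(X_i|A_i,Z_i)],\qquad\bar h=\tfrac1n\textstyle\sum_ih_i,\qquad\eta=\bar h-\mathsf h.$$
The quantity $n\eta$ is a conditional relative entropy, so $\eta\ge0$. Call the system *$\tau$-smooth* if, for every $i$, the law of $\widetilde X_i$ given $W$ and the outputs at all other positions is at least $\tau p_{A_i}$.

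**Lemma 6.** *Suppose there is no strict witness. The positions of any $\tau$-smooth system with $\eta\le1$ can be ordered so that, with $c=c(\tau)$,*
$$H(X|U,Z)\ge\bar h-(m_0+1)\,\eta^{1/(c+2)}.\tag{20}$$

*Proof:* Suppose positions $1,\dots,s-1$ have been chosen, and define
$$b_s=\textstyle\sum_{i\ge s}h_i-H(X_s^n|W,Y^{s-1},Z_s^n).$$
This does not depend on the order of the remaining positions, and $b_1=n\eta$. By subadditivity of entropy,
$$b_s\ge\textstyle\sum_{i\ge s}\big[h_i-H(X_i|W,Y^{s-1},Z_s^n)\big].$$
Choose as position $s$ a remaining position with the smallest summand. That summand is
$$\lambda_s=h_s-H(X_s|U_s,Z_s)=\mathbb E\,\ell_{A_s}(P_{\widetilde X_s|U_s}),$$
and it satisfies
$$\lambda_s\le\frac{b_s}{n-s+1}.\tag{21}$$

For $s<n$, the chain rule gives
$$b_s=\lambda_s+\textstyle\sum_{i>s}h_i-H(X_{s+1}^n|U_s,G_s),$$
while by definition
$$b_{s+1}=\textstyle\sum_{i>s}h_i-H(X_{s+1}^n|U_s,Y_s).$$
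Therefore
$$\begin{aligned}
b_{s+1}&=b_s-\lambda_s+I(X_{s+1}^n;Y_s|U_s)-I(X_{s+1}^n;G_s|U_s)\\
&\overset{(a)}\le b_s+c\lambda_s\overset{(b)}\le b_s\Big(1+\frac c{n-s+1}\Big).
\end{aligned}$$
Step $(a)$ applies Lemma 5 for each value of $U_s$, with $V=X_{s+1}^n$. This is allowed because the system is $\tau$-smooth and $X_{s+1}^n-\widetilde X_s-(Y_s,G_s)$ is a Markov chain given $U_s$. Step $(b)$ is (21).

Let $r=n-s+1$. Iterating and using $\sum_{k=r+1}^n1/k\le\ln(n/r)$ gives $b_s\le n\eta(n/r)^c$. By (21),
$$\lambda_s\le\eta\,(n/r)^{c+1}.$$
For $0<\xi\le1$, fewer than $\xi n$ positions have $r<\xi n$, and every position has $\lambda_s\le m_0$. Hence
$$\bar h-H(X|U,Z)=\tfrac1n\textstyle\sum_s\lambda_s\le\eta\,\xi^{-c-1}+m_0\xi.$$
Take $\xi=\eta^{1/(c+2)}$, or let $\xi\to0$ if $\eta=0$. ∎

### D. Converse for Theorem 2

Take the systems of Lemma 3. Since $P^\circ$ has posterior $\pi$, we have $\bar h\to H_0$ and $\eta\to0$. In each of the two cases we construct triples whose $(A,\widetilde X)$-marginals tend to $P^\circ$ and which satisfy, up to vanishing errors,
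$$\begin{gathered}
H(X|U,Z)\ge H_0,\qquad\phi(U)-\phi(V)\ge\mathsf k^\circ,\\
\phi(U)+\theta(V)\ge\mathsf g^\circ+H_0,\qquad H(\widetilde X|V,Y)\ge\mathsf e^\circ.
\end{gathered}\tag{22}$$

**Case (i):** Fix $0<\tau<1/2$. Independently at each position, with probability $\tau$, redraw $\widetilde X_i$ from $p_{A_i}$ and redraw its outputs. The new system is $\tau$-smooth. The law $\bar P$ changes by at most $\tau$ in variational distance, $\bar h$ by at most $\tau m_0$, and $\mathsf k,\mathsf g,\mathsf h,\mathsf e$ by at most $\omega(\tau)$.

The new value $\eta'$ is at most $\eta$. To see this, define for the old system and a set $I$ of positions
$$\Lambda(I)=\textstyle\sum_{i\in I}h_i-H(X_I|W,Z_I)\ge0.$$
Subadditivity of entropy gives $n\eta\ge\Lambda(I)+\Lambda(I^c)\ge\Lambda(I)$. Now let $I$ be the random set of untouched positions, which is independent of the old system. Conditioning on $I$ can only lower the new $H(X^n|W,Z^n)$. Given $(W,I)$, each redrawn position is independent of all other positions and has posterior $\pi$, so it contributes zero relative entropy. Thus $n\eta'\le\mathbb E\Lambda(I)\le n\eta$.

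Order the positions by Lemma 6 and apply Lemma 4. For fixed $\tau$, the error term in (20) vanishes along the sequence. Letting $\tau\to0$ sufficiently slowly gives (22).

**Case (ii):** Let $\zeta_a$ be the common value of $H_q(Z)$ on $\mathcal Q_a$. By compactness, for every $\epsilon>0$ there is a $c_\epsilon$ such that $H_q(Z)\ge\zeta_a-\epsilon-c_\epsilon\ell_a(q)$ for all $a$ and $q$. Furthermore,
$$\textstyle\sum_i\mathbb E\,\ell_{A_i}(P_{\widetilde X_i|W,Z^{i-1}})=n\bar h-\sum_iH(X_i|W,Z^i)\le n\eta.$$
It follows that $H(Z^n|W)/n\ge\mathbb E\zeta_A-\epsilon-c_\epsilon\eta$. The conditional laws of $P^\circ$ are silent, so $\mathbb E\zeta_A\to H_{P^\circ}(Z|A)$. Since also $H(Y^n|W)\le nH(Y|A)$, Lemma 4 gives $\phi(U)\le\phi(A)+o(1)$. We may therefore replace $U$ by $A$ in (17). As $H(X|A,Z)\to H_0$, this gives (22).

*Cardinality bounds and the limit:* Apply Carathéodory's theorem to the values of $U$, preserving $P_{A\widetilde X}$ and the four left sides of (22). This leaves at most $|\mathcal A||\widetilde{\mathcal X}|+4$ values. For each remaining $u$, apply it to the values of $V$, preserving $P_{\widetilde X|U=u}$ and the contributions to $\phi(V)$, $\theta(V)$, and $H(\widetilde X|V,Y)$. This leaves at most $|\widetilde{\mathcal X}|+3$ values for each $u$.

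A subsequence of the triples now converges to an admissible triple with policy $P^\circ$ that satisfies (22) exactly. Since $H(X|U,Z)\le H(X|A,Z)=H_0$, condition (12) holds. By (15) and (16),
$$I(V;Y|U)-I(V;Z|U)\ge\mathsf k^\circ,\qquad I(V;Y|U)-I(V;G|U)\ge\mathsf g^\circ.\tag{23}$$
Together with (14), these give (10) and (13). The storage bound (11) follows from (14), (22), and the identity
$$H(\widetilde X)-I(\widetilde X;Y|A)-H(\widetilde X|V,Y)=I(\widetilde X;A)+I(V;\widetilde X|A,Y).\qquad∎$$

### E. Converse for Theorem 1 and Proof of Corollary 1

Suppose there is no witness. Let $T$ determine $A$, let $(T,V)-(A,\widetilde X)-(X,Y,Z)$ be a Markov chain, and let every $P_{\widetilde X|T=t}$ be silent. Then
$$I(V;Y|T)\le I(V;G|T),\quad\text{and equality implies}\quad I(V;Y|T)=I(V;Z|T).\tag{24}$$
Indeed, the inequality holds for each $t$, so equality on average is equality for each $t$. The failure of (9) then gives $I(V;Y|T=t)\le I(V;Z|T=t)\le I(V;G|T=t)$, and all three terms are equal.

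*Theorem 1(a):* With no witness, Theorem 2(i) gives $\mathcal F=\mathcal F_1$. By (12), (13), and (24) with $T=U$, the bound in (10) is zero. ∎

*Theorem 1(b):* Suppose there is no strict witness, and consider disclosure-proof codes at the floor with key rate $R_{\rm s}$. Lemma 3 and Case (i) give a triple satisfying (12) and (23) with $\mathsf g^\circ\ge R_{\rm s}$. Every $P_{\widetilde X|U=u}$ is silent, so $I(V;Y|U)\le I(V;G|U)$. Hence $R_{\rm s}=0$. ∎

*Corollary 1:* Subscripts now denote the two models, neither of which has a witness by Theorem 1. Let $q$ be silent for the product. Then the laws of $\widetilde X_1$ given $G_2$, and given $Z_2$, are silent for the first model. By (24),
$$I(X_2;Y_1|Z_2)\le I(X_2;G_1|Z_2)=0.$$
Hence the laws of $\widetilde X_2$ given $Y_1$ are silent for the second model. For any $V$, applying (24) with $T=Y_1$ and then with $T=G_2$ gives
$$I(V;Y_1,Y_2)\le I(V;Y_1,G_2)\le I(V;G_1,G_2).$$
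A witness would make both steps equalities. The equality statement in (24) with $T=Y_1$, followed by (24) with $T=Z_2$, would then give
$$I(V;Y_1,Y_2)=I(V;Y_1,Z_2)\le I(V;G_1,Z_2)\le I(V;G_1,G_2).$$
These steps are again equalities, so (24) gives $I(V;Y_1,Z_2)=I(V;Z_1,Z_2)$. This contradicts the second inequality in (9). The product has no witness, and Theorem 1(a) completes the proof. ∎

## VIII. Conclusion

We characterized, for every finite memoryless model with correlated noise, actions, and an eavesdropper, when a key can be generated or embedded at the privacy floor. We also characterized when such a key can survive disclosure of the identifier. Both questions are decided by one letter, although two letters can increase the rate.

Two problems remain open here. The first is the largest free-key rate when a strict witness exists and condition (ii) of Theorem 2 fails. The second is when the unnormalized excess leakage can vanish if witnesses exist but none is strict.
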